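# On the central limit theorem for smoothly weighted sums of weakly dependent random fields with degenerate variance and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the central limit theorem (CLT) for smoothly weighted sums of a weakly dependent stationary field on $\mathbb Z^d$ whose spectral density vanishes at the origin to an arbitrary finite order $2r$. The variance of these sums may stay bounded or tend to zero. For quasi-associated fields, which include negatively associated and finitely dependent ones, a finite variance suffices when the dependence coefficients have a finite moment of order $2r$. The exponent $2r$ is sharp. For strongly mixing fields and random measures, a moment of order $p>2$ and an explicit polynomial mixing rate suffice. For lattice fields of either kind with exponentially decaying dependence, no lower bound on the variance need be assumed. As an application, we obtain the asymptotic normality of wavelet regression estimators with a sufficiently smooth, compactly supported scaling function.

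**MSC:** 60F05, 60G60, 62G20.

## 1 Introduction

### 1.1 Brief overview

A CLT for dependent random variables (rv's) usually rests on a moment condition, a decay of dependence, and a lower bound on the variance of the sum. El Alem et al. ([7], 2025) study the normal approximation under negative dependence and apply it to wavelet regression, assuming that the variance grows at least linearly. Yet negative dependence reduces variance, and their own example, a moving average fitted to temperature data, nearly has zero long-run variance. This raises the question whether smoothly weighted sums, such as regression estimators, need a variance lower bound at all.

Let $X$ be a centred stationary field on $\mathbb Z^d$ with spectral density $s$, and consider $\sum_i\varphi(i/T)X_i$ for a smooth function $\varphi$. The classical theorems of Newman ([19], 1980), Bolthausen ([2], 1982) and Bulinski and Suquet ([4], 2001) use the normalization $T^{d/2}$, which gives a zero limit when $s(0)=0$. Such fields are called hyperuniform; see Lachièze-Rey ([14], 2025). If $s$ vanishes to order $2r$, the variance has order $T^{d-2r}$. For $2r>d$, a single summand is then much larger than the whole sum.

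In dimension one, summation by parts can remove the difficulty. For example, a finitely dependent sequence with $s(0)=0$ is the difference of another finitely dependent sequence; see Janson ([12], 2015). In higher dimensions, the vector field obtained by solving the Poisson equation generally has non-summable covariances, so this reduction is not available.

The cumulant method, used by Martin and Yalcin ([16], 1980) and Nazarov and Sodin ([18], 2012), covers variances that grow like a power of $T$, under conditions on correlations of all orders. Bounded or vanishing variances have been treated for:

- zeros of Gaussian analytic functions, by Sodin and Tsirelson ([21], 2004);
- determinantal processes, by Rider and Virág ([20], 2007) and Haimi and Romero ([9], 2022);
- perturbed and decorated lattices, by Mastrilli ([17], 2025) and Flimmel and Lotz ([8], 2026).

Coppini and Ruszel ([5], 2026) study fields given by a difference operator. The closest general result known to us is that of Krishnapur and Yogeshwaran ([13], 2024). They allow the variance to vanish, for point processes whose higher-order truncated correlations are integrable and satisfy certain integral identities.

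We show that no representation of the field, no higher-order identity and no high moment has to be assumed.

### 1.2 Concepts of dependence

For $f:\mathbb R^I\to\mathbb R$, let $\mathrm{Lip}_i(f)$ be its Lipschitz constant in the $i$th variable.

**Definition 1.1.** Let $\theta:\mathbb Z^d\to[0,\infty)$ be even. A square integrable field $X$ is *quasi-associated with coefficients $\theta$* if, for some integer $m\ge1$,
$$
|\mathrm{Cov}(f(X_I),g(X_J))|\le\sum_{i\in I,\,j\in J}\mathrm{Lip}_i(f)\,\mathrm{Lip}_j(g)\,\theta(i-j)\tag{1.1}
$$
for all finite sets $I,J$ at distance at least $m$ and all Lipschitz functions $f,g$.

Negatively associated (NA), associated and Gaussian stationary fields satisfy (1.1) with $m=1$ and $\theta(j)=|\mathrm{Cov}(X_0,X_j)|$; see Bulinski and Shashkin ([3], 2007). Finitely dependent fields satisfy it with $\theta=0$.

The proofs in [7] also rely on a covariance inequality, for linearly extended negative quadrant dependent (LENQD) rv's. We assume such an inequality directly, because the LENQD property alone does not give one. Indeed, multiply a sequence of independent symmetric signs by one independent rv that is uniform on $\{1,2\}$. Events depending on disjoint sets of coordinates then satisfy $\mathbb P(E\cap F)\le2\,\mathbb P(E)\mathbb P(F)$. The sequence is therefore LENQD, bounded and uncorrelated, but its normalized sums converge to a non-normal mixture.

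**Definition 1.2.** The *strong mixing coefficient* $\alpha(n,N)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over events determined by the field on two sets that are at distance at least $n$ and lie in one cube of radius $N$.

### 1.3 Nonparametric regression model

Consider observations on a grid,
$$
Y_i=f(i/n)+\varepsilon_i,\qquad i\in\{1,\dots,n\}^d .\tag{1.2}
$$
Put $\Gamma_i=i/n+[-\frac1{2n},\frac1{2n})^d$. The wavelet estimator of Antoniadis et al. ([1], 1994), with scaling function $\phi$ and level $k=k(n)$, is
$$
f_n(x)=\sum_iY_i\int_{\Gamma_i}2^{kd}E_0(2^kx,2^ky)\,dy,\qquad E_0(x,y)=\sum_{j\in\mathbb Z^d}\phi(x-j)\phi(y-j).
$$

Section 2 states the results and Section 3 gives examples. Section 4 contains the lemmas, and Section 5 completes the proofs.

We write $|x|$ for the maximum norm of a point, $B(x,R)$ for the closed cube of radius $R$, $[t]$ for the integer part and $t_+$ for the positive part. For a multi-index $\mu$, $|\mu|$ is its order. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a rv or the $\ell^p$ norm of a sequence. A *test function* is a real element of $C_c^\infty(\mathbb R^d)$, and $\hat\varphi(\lambda)=\int e^{\mathrm i\lambda\cdot x}\varphi(x)\,dx$. Constants $C$ may depend on the law of the field and may change from line to line. Further dependence is shown by subscripts.

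## 2 Main results

Let $X=(X_i)_{i\in\mathbb Z^d}$ be strictly stationary, with $EX_0=0$ and $EX_0^2<\infty$. Its spectral density is $s(\lambda)=\sum_j\mathrm{Cov}(X_0,X_j)e^{\mathrm ij\cdot\lambda}$. Fix an integer $r\ge0$ and set, for real $T\ge1$,
$$
S(\varphi)=\sum_i\varphi(i)X_i,\qquad W_T(\varphi)=T^{\,r-d/2}S(\varphi(\cdot/T)).
$$
We use the following assumptions.

**(C1)** $X$ is quasi-associated with coefficients satisfying $\sum_j(1+|j|)^{2r}\theta(j)<\infty$.

**(C2)** $s$ is bounded, and $s(\lambda)=\Pi(\lambda)+o(|\lambda|^{2r})$ as $\lambda\to0$, where $\Pi$ is a homogeneous polynomial of degree $2r$, possibly zero.

**(C3)** $E|X_0|^p<\infty$ for some $p>2$, and $\alpha(n,N)\le CN^bn^{-a}$ for $1\le n\le N$, where $b\ge0$ and $a>b+(2r+d)p/(p-2)$.

Define
$$
Q(\varphi)=(2\pi)^{-d}\int_{\mathbb R^d}\Pi(\lambda)|\hat\varphi(\lambda)|^2\,d\lambda .
$$
This is positive unless $\Pi$ or $\varphi$ vanishes identically.

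**Theorem 2.1.** *If (C1) and (C2) hold, then for every $\varphi\in C_c^r(\mathbb R^d)$, as $T\to\infty$,*
$$
EW_T(\varphi)^2\to Q(\varphi)\qquad\text{and}\qquad W_T(\varphi)\Rightarrow N(0,Q(\varphi)).\tag{2.1}
$$

The second theorem also covers a stationary random measure $\mathfrak m$ on $\mathbb R^d$, such as a point process. In that case $S(\varphi)=\int\varphi\,d\mathfrak m-E\int\varphi\,d\mathfrak m$. The spectral density is the function on $\mathbb R^d$ for which $\mathrm{Var}\,S(\varphi)=(2\pi)^{-d}\int s|\hat\varphi|^2$, and $X_0$ in (C3) is replaced by $\mathfrak m([0,1]^d)$.

**Theorem 2.2.** *For a stationary field or a stationary random measure satisfying (C2) and (C3), conclusion (2.1) holds for every $\varphi\in C_c^r(\mathbb R^d)$.*

When dependence decays exponentially, the order of degeneracy need not be known.

**Corollary 2.3.** *Let $X$ be a centred stationary field on $\mathbb Z^d$ with $0<EX_0^2<\infty$. Suppose that, for some $c>0$, either*

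1. *$X$ is quasi-associated with $\theta(j)\le Ce^{-c|j|}$; or*
2. *$E|X_0|^p<\infty$ for some $p>2$, and $\alpha(n,N)\le CN^be^{-cn}$ for some $b\ge0$.*

*Then, for every nonzero test function $\varphi$,*
$$
\frac{\sum_i\varphi(i/T)X_i}{\big(\mathrm{Var}\sum_i\varphi(i/T)X_i\big)^{1/2}}\Rightarrow N(0,1).
$$

Condition (C1) holds if $\sum_{|j|\ge n}\theta(j)=O(n^{-\delta})$ for some $\delta>2r$. The value $\delta=2r$ is not enough.

**Theorem 2.4.** *For all $d,r\ge1$ there is a centred stationary field with spectral density $|1-e^{\mathrm i\lambda_1}|^{2r}$, quasi-associated with $\sum_{|j|\ge n}\theta(j)=O(n^{-2r})$, such that for every nonzero test function $\varphi$ the sequence $(W_{2^l}(\varphi))_{l\ge0}$ has no normal limit point.*

**Remark 2.5** (Discussion).

- For $r=0$, Theorems 2.1 and 2.2 are versions of the classical results. For $r=1$, $Q$ is a Dirichlet form, as in [20]. The limit in [21] corresponds to $r=2$. By linearity, (2.1) holds jointly for finitely many $\varphi$.
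- Under (C1), $s$ is of class $C^{2r}$. Condition (C2) then reduces to the upper bound $s(\lambda)=O(|\lambda|^{2r})$.
- Corollary 2.3 applies to every nonzero, centred, finitely dependent stationary field with finite variance.
- We do not obtain a rate of convergence in (2.1).

For the regression model we assume:

**(H1)** $\phi\in C_c^r(\mathbb R^d)$ and $\sum_j\phi(\cdot-j)=1$.

**(H2)** $2^k\to\infty$ and $2^k/n\to0$.

Put $H_t(y)=E_0(t,t+y)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.6.** *Let the errors in (1.2) come from a field satisfying the assumptions of Theorem 2.1 or 2.2, with $\Pi\ne0$. Under (H1) and (H2), for every $x\in(0,1)^d$,*
$$
\mathrm{Var}f_n(x)=(2^k/n)^{d+2r}\big(Q(H_{2^kx})+o(1)\big),
$$
*where $t\mapsto Q(H_t)$ is continuous, periodic and positive. Moreover,*
$$
\sup_y\Big|\mathbb P\Big(\frac{f_n(x)-Ef_n(x)}{\sqrt{\mathrm{Var}f_n(x)}}\le y\Big)-\Phi(y)\Big|\to0 .
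$$

The weights of the estimator may have either sign.

## 3 Examples

**Moving average errors.** Let $d=1$ and $\varepsilon_t=\zeta_t-b\zeta_{t-1}$, where the $\zeta_t$ are i.i.d., centred and square integrable. The Haar estimator is essentially an average of $L\approx n/2^k$ consecutive errors, and
$$
\sum_{t=1}^L\varepsilon_t=\zeta_L-b\zeta_0+(1-b)\sum_{t=1}^{L-1}\zeta_t .
$$
The simulation in [7] has Gaussian innovations, $b=0.9$ and $L\le63$. For these values the two end terms carry more than $74\%$ of the variance of this sum. For $b=1$ and non-Gaussian innovations, the sum has the same non-normal law for every $L$. Some smoothness of the weights is therefore necessary. With a $C^1$ scaling function, Theorem 2.6 applies at $b=1$ and gives asymptotic normality, with variance of order $(2^k/n)^3$.

**Nonlinear local statistics.** Let $Z$ be a stationary NA field with exponentially decaying covariances. Let $X_i$ be a fixed centred Lipschitz function of $(Z_{i+j})_{|j|\le\rho}$. Then (1.1) holds for $X$, with $m=2\rho+1$ and exponentially decaying $\theta$. Corollary 2.3 gives the CLT whenever $X_0$ is not constant. One does not have to decide whether, or to what order, the variance degenerates.

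## 4 Some useful lemmas

The argument has three parts. First, a sum is almost uncorrelated with any local variable near which its weight is a polynomial of degree less than $r$. Second, this fact gives a recursion for the tails of $W_T$ across scales, which forces every limit to have all moments. Third, the high cumulants of the limit vanish.

The first part is an asymptotic form of the sum rules in [16] and [13]. The second uses the principle that a large value comes from one location, familiar from Hoffmann-Jørgensen ([10], 1974). The third uses Marcinkiewicz's theorem in the manner of Janson ([11], 1988).

**Lemma 4.1.** (a) (Davydov ([6], 1968).) *If $U,V$ are measurable for $\sigma$-fields with mixing coefficient $\alpha$, and $p>2$, then $|\mathrm{Cov}(U,V)|\le C\alpha^{1-2/p}\|U\|_p\|V\|_p$.*

(b) (Marcinkiewicz ([15], 1939).) *A law with all moments and only finitely many nonzero cumulants is normal, possibly degenerate.*

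From now on we assume (C2), together with (C1) or (C3). The letter $L$ denotes a positive integer.

**Lemma 4.2.** *We have $EW_T(\varphi)^2\to Q(\varphi)$ for $\varphi\in C_c^r$. Moreover, there are $\beta\ge0$ and numbers $\eta_L\in(0,1]$ tending to zero such that the following hold.*

**(P1)** *The joint law of the rv's $W_L(\varphi)$ is invariant under translation of the test functions by $\mathbb Z^d$.*

**(P2)** *If $\varphi\in C^r_c$ is supported in a cube of radius $R\ge1$, then $\|W_T(\varphi)\|_2\le CR^{d/2}\max_{|\mu|=r}\|\partial^\mu\varphi\|_\infty$.*

**(P3)** *Let $\varphi_1,\dots,\varphi_k$ and $\psi_1,\dots,\psi_k$ be bounded by $1$ and supported in one cube of radius $R\ge1$. Suppose the supports of the two families are at distance at least $1$. Then, for $1$-Lipschitz $f,g$ on $\mathbb R^k$,*
$$
\big|\mathrm{Cov}\big(f((W_L(\varphi_j))_j),\,g((W_L(\psi_j))_j)\big)\big|\le C_kR^\beta\eta_L .
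$$

*Under (C3), one may take $\eta_L=L^{-\delta}$ for some $\delta>0$.*

*Proof.* Property (P1) is stationarity. On the lattice, (C2) gives $s(\lambda)\le C\sum_l|1-e^{\mathrm i\lambda_l}|^{2r}$. Hence, for finitely supported weights $a$,
$$
\Big\|\sum_ia_iX_i\Big\|_2\le C\sum_{l=1}^d\|\Delta_l^ra\|_2,\tag{4.1}
$$
where $\Delta_l$ is the backward difference in direction $l$. This gives (P2). For a random measure, use $s(\lambda)\le C|\lambda|^{2r}$ and Plancherel's identity.

For a test function on the lattice,
$$
EW_T(\varphi)^2=(2\pi)^{-d}\int_{|\lambda|\le\pi T}T^{2r}s(\lambda/T)\Big|T^{-d}\sum_j\varphi(j/T)e^{\mathrm i\lambda\cdot j/T}\Big|^2d\lambda .
$$
By Poisson summation, the Riemann sum decays faster than any power of $|\lambda|$ on this domain, uniformly in $T$. It tends to $\hat\varphi(\lambda)$, so dominated convergence gives the limit $Q(\varphi)$. For a random measure the same argument applies with $\hat\varphi$ itself. By (P2), the limit extends to $C_c^r$.

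Under (C1) and for $L\ge m$, the covariance in (P3) is at most $CL^{2r-d}(RL)^d\sum_{|j|\ge L}\theta(j)$. We may take $\beta=d$ and
$$
\eta_L=\min\Big\{1,\ L^{-1}+\sum_{|j|\ge L}|j|^{2r}\theta(j)\Big\}.
$$
The values $L<m$ are covered by the Cauchy–Schwarz inequality, since $s$ is bounded.

Under (C3), Minkowski's inequality gives
$$
\|W_T(\varphi)\|_p\le CR^dT^{\,r+d/2}\|\varphi\|_\infty\tag{4.2}
$$
for $\varphi$ supported in a cube of radius $R\ge1$. Lemma 4.1(a) then gives (P3) with $\beta=2d+b$ and $\delta=(a-b)(1-2/p)-2r-d>0$. ∎

Fix a test function $\chi$ supported in $B(0,1)$ with $\sum_{x\in\mathbb Z^d}\chi(\cdot-x)=1$. Fix also a test function $\omega$ supported in $B(0,5)$ and equal to $1$ on $B(0,4)$. Their translates by $x$ are $\chi_x$ and $\omega_x$.

A *local variable on $B(x,\rho)$ of size $D$* is a rv
$$
F=f(W_L(\psi_1),\dots,W_L(\psi_k)),
$$
where the test functions $\psi_j$ are supported in $B(x,\rho)$, and $k$, $\rho$, $|f(0)|$, $\mathrm{Lip}(f)$ and $\|\psi_j\|_{C^r}$ are at most $D$. Here $x\in\mathbb Z^d$ and $\rho$ is a positive integer. By (P2), $\|F\|_2\le C_D$. We write $F^z$ for the rv obtained by translating every $\psi_j$ by $z$. When $r=0$, a polynomial of degree less than $r$ means the zero polynomial.

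**Lemma 4.3** (Sum rule). *There is $\gamma\in(0,1]$, depending only on $d,r,\beta$, with the following property. Let $F$ be a local variable on $B(x,\rho)$ of size $D$. Let $v$ be a test function, bounded by $D$ and supported in $B(x,D)$, that agrees on $B(x,\rho+1)$ with a polynomial of degree less than $r$. Then*
$$
|E[W_L(v)F]|\le C_D\,\eta_L^\gamma .
$$

*Proof.* For $r=0$ this follows from (P3). Let $r\ge1$, take $x=0$, and call the polynomial $\pi$. Its coefficients are bounded by $C_D$. In this proof constants depend on $D$, and $c$ denotes positive exponents depending only on $d,r,\beta$.

For a polynomial $q$, put $\Lambda(q)=E[W_L(q\,\omega(\cdot/\rho))F]$. By (P3),
$$
E[W_L(v)F]=\Lambda(\pi)+O(\eta_L).
$$
For an integer $R\ge1$, let
$$
Z=(2\rho+1)\{1,\dots,R\}^d,\qquad v_R=\pi\,\omega\big(\cdot/(2r\rho R)\big).
$$
The derivatives of $v_R$ of order $r$ are $O(1/R)$, so $\|W_L(v_R)\|_2\le CR^{d/2-1}$. For $z\in Z$ and $1\le l\le r$, we have $v_R=\pi$ on $B(lz,\rho+1)$. Thus (P1) and (P3) give
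$$
E[W_L(v_R)F^{lz}]=\Lambda(\pi(\cdot+lz))+O(R^c\eta_L),
$$
$$
\mathrm{Var}\Big(R^{-d}\sum_{z\in Z}F^{lz}\Big)\le C(R^{-d}+R^\beta\eta_L).
$$
Since $\deg\pi<r$, for every $z$ we have
$$
\pi=\sum_{l=1}^r(-1)^{l-1}\binom rl\pi(\cdot+lz).
$$
Apply $\Lambda$, average over $z\in Z$, and use the Cauchy–Schwarz inequality, recalling that $W_L(v_R)$ is centred. This yields $|\Lambda(\pi)|\le C(R^{-1}+R^c\eta_L^{1/2})$. Take $R=[\eta_L^{-\gamma}]$ with $\gamma=1/(2c+2)$. ∎

Let $\mathcal T$ be the set of test functions with $\|\varphi\|_{C^{r+1}}\le1$ that are supported in some cube of radius $5$. For $K>0$ define
$$
h_T(K)=\sup_{\varphi\in\mathcal T}E(|W_T(\varphi)|-K)_+^2,\qquad h(K)=\limsup_{T\to\infty}h_T(K).
$$
These functions are nonincreasing and, by (P2), uniformly bounded.

**Lemma 4.4** (Tail recursion). *There is a constant $C_0$ such that, for all integers $n\ge2$, all $T\ge n$ and all $K>0$,*
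$$
h_T(K)\le C_0\,h_L(n^{d/2}K/C_0)+\frac{C_n}K\,h_L(K/C_n)+C_n\eta_L^\gamma,\qquad L=[T/n].\tag{4.3}
$$

*Proof.* Let $\varphi\in\mathcal T$, $\nu=T/L\in[n,2n)$ and $u=\nu^{r-d/2}\varphi(\cdot/\nu)$. Then $W:=W_T(\varphi)=W_L(u)$, and
$$
\|\partial^\mu u\|_\infty\le Cn^{\,r-|\mu|-d/2},\qquad|\mu|\le r+1.\tag{4.4}
$$
Below, $x$ ranges over the $N\le Cn^d$ lattice points for which $u\chi_x\ne0$. Put
$$
\xi_x=W_L(u\chi_x),\qquad U_x=\sum_{|y-x|\le2}\xi_y,\qquad V_x=W-U_x,
$$
$$
F_x=\mathrm{sgn}(U_x)\big(\min\{|U_x|,N|\xi_x|\}-K\big)_+,\qquad e_x=E\big[|V_x|(N|\xi_x|-K)_+\big].
$$
The rv $F_x$ is a local variable on $B(x,3)$, of a size depending on $n$ but not on $K$.

At a point $x$ where $|\xi_x|$ is largest, both $|U_x|$ and $|V_x|$ are at most $N|\xi_x|$. At that point,
$$
(|W|-2K)_+\le|F_x|+(|V_x|-K)_+,\qquad(|V_x|-K)_+^2\le|V_x|(N|\xi_x|-K)_+ .
$$
Therefore
$$
E(|W|-2K)_+^2\le2\sum_x(EF_x^2+e_x).\tag{4.5}
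$$
The test functions defining $V_x$ and $\xi_x$ have supports at distance at least $1$. By (P3),
$$
e_x\le E|V_x|\;E(N|\xi_x|-K)_++C_n\eta_L.\tag{4.6}
$$
Since $(t-K)_+\le(t-K/2)_+^2/(2K)$ and $Nu\chi_x\in C_n\mathcal T$, this gives
$$
e_x\le C_nK^{-1}h_L(K/C_n)+C_n\eta_L.\tag{4.7}
$$

Let $\pi_x$ be the Taylor polynomial of $u$ at $x$ of degree $r-1$, and put $R_x=W_L((u-\pi_x)\omega_x)$. The function $u-(u-\pi_x)\omega_x$ equals $\pi_x$ on $B(x,4)$. Lemma 4.3 therefore gives
$$
|E[(W-R_x)F_x]|\le C_n\eta_L^\gamma .
$$
We also have $U_xF_x\ge(K+|F_x|)|F_x|$ and $E|V_xF_x|\le e_x$. Hence
$$
EF_x^2+KE|F_x|\le E[R_xF_x]+e_x+C_n\eta_L^\gamma.\tag{4.8}
$$
Now $|R_xF_x|\le K|F_x|+\frac12(|R_x|-K)_+^2+\frac12F_x^2$, so
$$
EF_x^2\le E(|R_x|-K)_+^2+2e_x+C_n\eta_L^\gamma .
$$
By (4.4) and Taylor's formula, $(u-\pi_x)\omega_x\in Cn^{-d/2}\mathcal T$, with $C$ independent of $n$. Thus
$$
\sum_xE(|R_x|-K)_+^2\le C\,h_L(n^{d/2}K/C).
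$$
Insert these bounds and (4.7) in (4.5), and replace $K$ by $K/2$. ∎

**Lemma 4.5.** *If $h(K)=O(K^{-q})$ for some $q>0$, then (2.1) holds for every $\varphi\in C_c^r$.*

*Proof. Step 1: all moments.* Choose $n$ so that $\lambda=n^{d/2}/C_0$ satisfies $\lambda>1$ and $C_0\lambda^{-q}\le1/2$. Letting $T\to\infty$ in (4.3) gives
$$
h(K)\le C_0h(\lambda K)+C'K^{-q-1}.
$$
Iterate this inequality. Since $C_0^jh(\lambda^jK)\to0$, we get $h(K)\le2C'K^{-q-1}$. By induction, $h$ decays faster than every power. Fatou's lemma then shows that, for each $k$, every limit in law of $W_T(\psi)$ with $\psi\in\mathcal T$ and $T\to\infty$ has $L^k$ norm at most $C_k$.

*Step 2: the limit field.* By scaling and (P2), it suffices to prove (2.1) for $\varphi\in\mathcal T$. Let $Y$ be a limit in law of $W_T(\varphi)$ along a sequence $T\to\infty$. Since $h(K)\to0$, the squares are uniformly integrable along this sequence. Hence $EY=0$ and $EY^2=Q(\varphi)$.

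Fix integers $k\ge3$ and $n\ge2$. Put $L=[T/n]$ and $u=n^{r-d/2}\varphi(\cdot/n)$. By (P2), $W_T(\varphi)-W_L(u)\to0$ in $L^2$. For each $x$ with $u\chi_x\ne0$, let $\pi_x$ be the Taylor polynomial of $u$ at $x$ of degree $r-1$, and put
$$
u_x=(u-\pi_x)\,\omega\big((\cdot-x)/k\big).
$$
The functions $u\chi_y$ and $u_x\chi_y$ span a finite-dimensional space. Along a subsequence, $W_L$ converges in law on this space to a centred random linear functional $\Xi$, and $\Xi(u)$ has the law of $Y$.

By (P3), the values of $\Xi$ on two families whose supports are at distance at least $1$ are independent. Lemma 4.3 passes to the limit for bounded Lipschitz $f$, because $W_L(v)$ is bounded in $L^2$. It gives
$$
E[\Xi(v)\mid\Xi(\psi_1),\dots,\Xi(\psi_l)]=0\tag{4.9}
$$
whenever the $\psi_j$ are supported in $B(x,\rho)$ and $v$ is a polynomial of degree less than $r$ on $B(x,\rho+1)$.

*Step 3: cumulants.* Write $\kappa(v_1,\dots,v_k)$ for the joint cumulant of $\Xi(v_1),\dots,\Xi(v_k)$. We claim that
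$$
\kappa(u\chi_x,\,u-u_x,\,v_3,\dots,v_k)=0\qquad\text{for }v_3,\dots,v_k\in\{u,u_x\}.\tag{4.10}
$$
Expand the last $k-1$ arguments using the partition $(\chi_y)$. By independence, a term vanishes unless its $k$ centres are connected by steps of length at most $2$. So we may replace each $v_j$ by $v_j\sum_{|y-x|\le2k-2}\chi_y$, which is supported in $B(x,2k-1)$.

Now express the cumulant through moments. Each term contains a factor $E[\Xi(u-u_x)G]$, where $G$ is a possibly empty product of the other rv's. Since $u-u_x=\pi_x$ on $B(x,2k)$, this factor vanishes by (4.9). This proves (4.10).

By (4.10), symmetry and multilinearity, the $k$th cumulant of $Y$ is
$$
\kappa_k(Y)=\sum_x\kappa(u\chi_x,u,\dots,u)=\sum_x\kappa(u\chi_x,u_x,\dots,u_x).
$$
We have $u\chi_x\in Cn^{r-d/2}\mathcal T$, and $u_x$ is a sum of at most $C_k$ functions in $C_kn^{-d/2}\mathcal T$. Step 1 and Hölder's inequality give
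$$
|\kappa_k(Y)|\le C_k\,n^d\,n^{r-d/2}\,n^{-(k-1)d/2}=C_k\,n^{\,r-(k-2)d/2}.
$$
As $n$ is arbitrary, $\kappa_k(Y)=0$ for all $k>2+2r/d$. By Lemma 4.1(b), $Y$ is normal. The family $W_T(\varphi)$ is tight, so (2.1) follows. ∎

The next three lemmas supply the initial power decay of $h$ when only second moments exist. The first uses Newman's blocking argument [19].

**Lemma 4.6.** *Under (C1) with $r=0$, (2.1) holds for every test function.*

*Proof.* Take blocks $I=i_I+\{1,\dots,\ell\}^d$ with $i_I\in(\ell+m)\mathbb Z^d$. Put $S_I=\sum_{i\in I}X_i$ and
$$
W'=T^{-d/2}\sum_I\varphi(i_I/T)S_I .
$$
Since $s$ is bounded, $\limsup_T\|W_T(\varphi)-W'\|_2^2\le C_\varphi/\ell$.

Remove the blocks one at a time, applying (1.1) to sines and cosines. For large $T$, $Ee^{\mathrm itW'}$ differs from the product of the characteristic functions of the summands by at most
$$
C_\varphi t^2\sum_j\min\{1,|j|/\ell\}\theta(j).
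$$
The $S_I$ have a common law, so the product tends to $\exp\{-\frac12t^2(\ell+m)^{-d}ES_I^2\int\varphi^2\}$. Let $\ell\to\infty$ and use $\ell^{-d}ES_I^2\to s(0)$. ∎

Fix $w\in C_c^\infty((-2,2))$ with $0\le w\le1$ and $w=1$ on $[-1,1]$.

**Lemma 4.7** (Slabs). *Assume (C1) and (C2) with $r\ge1$. Let $M\in GL_d(\mathbb Z)$. Let $\psi\in C^\infty(\mathbb R)$ vanish near $-\infty$, with $\psi^{(r)}$ compactly supported. Put*
$$
\Psi_A(y)=A^{-(d-1)/2}\,\psi((My)_1)\prod_{l=1}^dw((My)_l/A).
$$
*There are $C$ and $A_0$, depending also on $M$ and $\psi$, such that for $A\ge A_0$ and $K>0$,*
$$
\limsup_{L\to\infty}E(|W_L(\Psi_A)|-K)_+^2\le C(K^{-2}+A^{-1/2}).
$$

*Proof.* The field $(X_{M^{-1}i})_i$ also satisfies (C1) and (C2), so we may assume that $M$ is the identity. Fix $A$, put $N=AL$, and let $L$ be large. Constants do not depend on $A$, $L$ or the block length $\ell$ below.

*Step 1: reduction to one dimension.* Define the layer sums
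$$
Z_j=N^{-(d-1)/2}\sum_{i:\,i_1=j}X_i\prod_{l=2}^dw(i_l/N).
$$
They are identically distributed. For $d\ge2$, Lemma 4.6 in dimension $d-1$ shows that $Z_0$ converges in law together with its second moment. Hence $Z_0^2$ is uniformly integrable as $L$ varies. For $d=1$ this is immediate. By (4.1),
$$
\Big\|\sum_ja_jZ_j\Big\|_2\le C\big(\|\Delta^ra\|_2+N^{-r}\|a\|_2\big).\tag{4.11}
$$

Let $q(t)=\binom{t+r-1}{r-1}$, a polynomial of degree $r-1$. Put $g_k(j)=q(j-k)\mathbb I(j\ge k)$, so that $\Delta^rg_k$ is the unit mass at $k$. For $|k|\le N/2$ define
$$
Y_k=\sum_jw(j/N)g_k(j)Z_j,\qquad Y_k'=\sum_jw(j/N)q(j-k)Z_j .
$$
Thus $Y_k$ involves only the layers $j\ge k$, and $Y_k-Y_k'$ involves only the layers $j<k$.

Let $b=\Delta^r(L^r\psi(\cdot/L))$. This sequence is bounded by $C$ and supported in $|k|\le CL$. For $A\ge A_0$ its support lies in $|k|\le N/2$, and
$$
W_L(\Psi_A)=L^{-1/2}\sum_kb_kY_k .
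$$

The weights of $Y_k$ and $Y_k'$ have $\ell^2$ norm $O(N^{r-1/2})$. The $r$th difference of the weight of $Y'_k$ has norm $O(N^{-1/2})$. That of $Y_k$ is the unit mass at $k$ plus a sequence of norm $O(N^{-1/2})$. So (4.11) gives, for coefficients $c$ supported in $|k|\le N/2$,
$$
\|Y_k'\|_2\le CN^{-1/2},\qquad\Big\|\sum_kc_kY_k\Big\|_2\le C\|c\|_2+CN^{-1/2}\|c\|_1\le C\|c\|_2.\tag{4.12}
$$
In the same way, for $r\le R\le N$,
$$
\Big\|Y_k-\sum_jw((j-k)/R)g_k(j)Z_j\Big\|_2\le CR^{-1/2}.
$$
For fixed $R$, the approximating sum has boundedly many terms with bounded coefficients. Hence the rv's $Y_k^2$ are uniformly integrable over $k$ and $L$.

*Step 2: blocks.* Fix $\ell\ge m$. Take consecutive intervals $I_l$ of $\ell$ integers, separated by gaps of $m$ integers. Put
$$
U_l=\sum_{k\in I_l}b_kY_k,\qquad U_l'=\sum_{k\in I_l}b_kY_k',\qquad V_l=\sum_{l'>l}U_{l'},\qquad W'=L^{-1/2}\sum_lU_l .
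$$
At most $CL/\ell$ blocks are nonzero. By (4.12),
$$
\|W_L(\Psi_A)-W'\|_2^2\le C/\ell,\qquad\sigma^2:=L^{-1}\sum_lEU_l^2\le C,\qquad\|U_l'\|_2\|V_l\|_2\le C\ell A^{-1/2}.
$$

Let $k_l=\max I_l$. The rv $U_l-U_l'$ is a combination of the $Z_{k_l-x}$ with $x\ge1$, with coefficients bounded by $C\min\{\ell,x\}x^{r-1}$. The rv $V_l$ is a combination of the $Z_{k_l+y}$ with $y>m$, with coefficients bounded by $Cy^r$. Apply (1.1), using the Cauchy–Schwarz inequality for the weights within the layers. For $1$-Lipschitz $f,g$ we obtain
$$
|\mathrm{Cov}(f(U_l-U_l'),g(V_l))|\le C\sum_{x,y\ge1}\min\{\ell,x\}x^{r-1}y^r\sum_{j:\,j_1=x+y}\theta(j)\le C\ell\epsilon_\ell,
$$
where
$$
\epsilon_\ell=\sum_j\min\{1,|j|/\ell\}|j|^{2r}\theta(j)
$$
tends to zero by (C1). With $\epsilon=\epsilon_\ell+A^{-1/2}$, it follows that
$$
|\mathrm{Cov}(f(U_l),g(V_l))|\le C\ell\epsilon .
$$

Removing the blocks one at a time now gives
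$$
|EW'^2-\sigma^2|\le C\epsilon,\qquad\Big|Ee^{\mathrm itW'}-\prod_lEe^{\mathrm itU_l/\sqrt L}\Big|\le Ct^2\epsilon .
$$
The $U_l^2$ are uniformly integrable, so the product is $e^{-t^2\sigma^2/2}+o(1)$ as $L\to\infty$. Therefore
$$
\limsup_LE\big[\cos(tW')-1+t^2W'^2/2\big]\le C(t^4+t^2\epsilon).
$$
The function $\cos x-1+x^2/2$ is nonnegative, and it is at least $x^2/4$ for $|x|\ge3$. Taking $t=3/K$ gives
$$
\limsup_LE(|W'|-K)_+^2\le C(K^{-2}+\epsilon).
$$
Finally, let $\ell\to\infty$. ∎

**Lemma 4.8.** *Assume (C1) and (C2) with $r\ge1$. There are $C$ and $A_0$ such that the following holds for every fixed $A\ge A_0$ and $D$. If $F$ is a local variable on $B(0,3)$ of size $D$ with $\mathbb P(F\ne0)\le A^{-d}$, and $|\mu|=r$, then*
$$
|E[W_L(y^\mu\omega)F]|\le CA^{-1/4}\|F\|_2+o(1)
$$
*as $L\to\infty$, uniformly in $F$.*

*Proof.* By polarization, $y^\mu$ is a finite linear combination of powers $(e\cdot y)^r$ with $e\in\mathbb Z^d$ primitive. It suffices to treat one such power.

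Choose $M\in GL_d(\mathbb Z)$ with first row $e$. Choose $\psi$ as in Lemma 4.7, with $\psi^{(r)}(e\cdot y)=r!$ for $y\in B(0,4)$. Let
$$
Z=\{z\in7\mathbb Z^d:\ e\cdot z=0,\ |Mz|\le A/2\}.
$$
Its cardinality $J$ is of order $A^{d-1}$. For $A\ge A_0$ and $z\in Z$, the function $A^{(d-1)/2}\Psi_A$ equals $(e\cdot(y-z))^r$ plus a polynomial of degree less than $r$ on $B(z,4)$.

Put $G=\sum_{z\in Z}F^z$ and $W=W_L(\Psi_A)$. By Lemma 4.3 and (P1),
$$
E[WG]=JA^{-(d-1)/2}\,E[W_L((e\cdot y)^r\omega)F]+o(1).\tag{4.13}
$$
Since $(EF)^2\le A^{-d}EF^2$, property (P3) gives
$$
EG^2\le J\,EF^2+J^2(EF)^2+o(1)\le CJ\,EF^2+o(1).
$$
Also $\mathbb P(G\ne0)\le C/A$. Lemma 4.7 with $K=A^{1/4}$ therefore yields
$$
\|W\,\mathbb I(G\ne0)\|_2\le\|(|W|-K)_+\|_2+K\,\mathbb P(G\ne0)^{1/2}\le CA^{-1/4}+o(1).
$$
Apply the Cauchy–Schwarz inequality in (4.13), and note that $JA^{-(d-1)/2}$ is of order $J^{1/2}$. ∎

## 5 Proofs

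### 5.1 Proof of Theorem 2.1

For $r=0$, use Lemma 4.6 and (P2). Let $r\ge1$. We verify the hypothesis of Lemma 4.5.

Fix a large integer $n$, and set
$$
K=n^{3r+3d+2},\qquad A=n^4 .
$$
We use the notation of the proof of Lemma 4.4. All $o(1)$ terms refer to $T\to\infty$ and are uniform over $\varphi\in\mathcal T$.

By (P2) and (4.4), the $L^2$ norms of $\xi_x$, $U_x$ and $V_x$ are at most $Cn^r$. Using $(t-K)_+\le t^2/K$ in (4.6), we get
$$
e_x\le Cn^{3r+2d}/K+o(1)\le Cn^{-d-2}+o(1).
$$
Chebyshev's inequality gives
$$
\mathbb P(F_x\ne0)\le\mathbb P(|U_x|>K)\le Cn^{2r}K^{-2}\le A^{-d}.
$$

By Taylor's formula and (4.4),
$$
(u-\pi_x)\omega_x=\sum_{|\mu|=r}c_\mu(\cdot-x)^\mu\omega_x+v,
$$
where $|c_\mu|\le Cn^{-d/2}$, and $v$ is supported in $B(x,5)$ with $\|v\|_{C^r}\le Cn^{-d/2-1}$. Apply Lemma 4.8, translated by $x$, to the monomials, and apply (P2) to $v$. Since $A^{-1/4}=1/n$, this gives
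$$
|E[R_xF_x]|\le Cn^{-d/2-1}\|F_x\|_2+o(1).
$$
Then (4.8) implies $EF_x^2\le Cn^{-d-2}+o(1)$. Summing over $x$ in (4.5), we obtain
$$
h(2n^{3r+3d+2})\le Cn^{-2}
$$
for all large $n$. As $h$ is nonincreasing, $h(K)=O(K^{-q})$ with $q=2/(3r+3d+2)$. Lemma 4.5 completes the proof. ∎

### 5.2 Proof of Theorem 2.2

Here $\eta_L=L^{-\delta}$. Put
$$
b_0=\frac{p(2r+d)}{p-2},\qquad q=\min\Big\{\frac{p-2}2,\frac{\gamma\delta}{b_0}\Big\},\qquad\Theta_T=\sup_{K>0}K^qh_T(K).
$$
By (4.2), $h_T(K)\le CK^{2-p}T^{p(r+d/2)}$. Hence
$$
K^qh_T(K)\le C\qquad\text{for }K\ge T^{b_0}.\tag{5.1}
$$
In particular, $\Theta_T$ is bounded on bounded sets of $T$.

Choose $n\ge2$ with $C_0^{1+q}n^{-qd/2}\le1/4$. Then choose $K_0$ with $C_n^{1+q}/K_0\le1/4$. For $T\ge n$, $L=[T/n]$ and $K_0\le K\le T^{b_0}$, inequality (4.3) gives
$$
K^qh_T(K)\le\tfrac12\Theta_L+C_n(T/L)^{\gamma\delta}\le\tfrac12\Theta_L+C .
$$
For $K\le K_0$ the left side is bounded, and for $K\ge T^{b_0}$ we have (5.1). Thus
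$$
\Theta_T\le\tfrac12\Theta_{[T/n]}+C\qquad(T\ge n).
$$
Iteration gives $\sup_T\Theta_T<\infty$. So $h(K)=O(K^{-q})$, and Lemma 4.5 applies.

Lemmas 4.3–4.5 use only the conclusions of Lemma 4.2. The proof therefore covers both fields and random measures. ∎

### 5.3 Proof of Corollary 2.3

By (1.1) or Lemma 4.1(a), the covariances decay exponentially. So $s$ is real analytic and nonnegative. It is not identically zero, since $EX_0^2>0$.

The first nonzero homogeneous term $\Pi$ of its Taylor series at the origin is nonnegative, and so has even degree $2r$. For this $r$, condition (C2) holds, and so does (C1) or (C3). Since $Q(\varphi)>0$, the result follows from (2.1). ∎

### 5.4 Proof of Theorem 2.4

Let $n$ range over the powers of $2$, and let $e_1$ be the first unit vector. Take independent rv's $J_{i,n}$, $i\in\mathbb Z^d$, equal to $\pm n^{d/2-r}$ with probability $n^{-d}/2$ each, and to $0$ otherwise. Their variance is $n^{-2r}$. Put
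$$
X_i^{(n)}=\sum_{l=0}^{r+1}(-1)^l\binom{r+1}lJ_{i-lne_1,n}.
$$
The series $\sum_nX_i^{(n)}$ converges in $L^2$. Its spectral density satisfies
$$
s_1(\lambda)=\sum_nn^{-2r}|1-e^{\mathrm in\lambda_1}|^{2r+2}\le C_1|1-e^{\mathrm i\lambda_1}|^{2r},
$$
as one sees by splitting the sum at $n=1/|\lambda_1|$, for $|\lambda_1|\le\pi$. Let $G$ be an independent centred stationary Gaussian field with spectral density $|1-e^{\mathrm i\lambda_1}|^{2r}-s_1/C_1$. Then
$$
X=G+C_1^{-1/2}\sum_nX^{(n)}
$$
has the required spectral density.

For functions $F,F'$ of independent rv's $J_\iota$, the martingale difference decomposition gives
$$
|\mathrm{Cov}(F,F')|\le\sum_\iota\mathrm{Lip}_\iota(F)\,\mathrm{Lip}_\iota(F')\,\mathrm{Var}J_\iota .
$$
Condition on the $J_{i,n}$. Apply this bound to the conditional means, and the quasi-association of $G$ to the conditional covariance. We obtain (1.1), with $\theta$ a sum of masses at most $Cn^{-2r}$ placed at the points $lne_1$, $1\le|l|\le r+1$. Therefore $\sum_{|j|\ge N}\theta(j)=O(N^{-2r})$.

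For a nonzero test function $\varphi$, the function
$$
\tilde\varphi=C_1^{-1/2}\sum_{l=0}^{r+1}(-1)^l\binom{r+1}l\varphi(\cdot+le_1)
$$
is nonzero, because $\varphi$ has compact support. The contribution of $X^{(n)}$ to $W_n(\varphi)$ is $n^{r-d/2}\sum_i\tilde\varphi(i/n)J_{i,n}$. Its characteristic function tends to
$$
\exp\int\big(\cos(t\tilde\varphi(x))-1\big)\,dx,
$$
which belongs to a nondegenerate compound Poisson law. The rest of $W_n(\varphi)$ is tight and independent of this contribution. So every limit point has that law as a convolution factor. By Cramér's decomposition theorem, no limit point is normal. ∎

### 5.5 Proof of Theorem 2.6

By (H1), the map $t\mapsto H_t$ is periodic and continuous into $C^r$, and the supports lie in one cube. Also $\int\phi=1$, so $\int H_t=1$. Hence $Q(H_t)$ is continuous, periodic and positive.

Put $T=n/2^k$, and let $i_n$ be a lattice point nearest to $nx$. Define
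$$
\varphi_n(y)=\int_{[-1/2,1/2)^d}H_{2^kx}\Big(y+\frac{i_n-nx+z}T\Big)\,dz .
$$
For large $n$, the cells $\Gamma_i$ cover the support of the kernel. A change of variables then gives
$$
f_n(x)-Ef_n(x)=T^{-d}\sum_{j\in\mathbb Z^d}\varphi_n(j/T)\,\varepsilon_{i_n+j}.
$$
By stationarity, $T^{r+d/2}(f_n(x)-Ef_n(x))$ has the law of $W_T(\varphi_n)$.

Every subsequence has a further subsequence along which $2^kx$ converges modulo $\mathbb Z^d$ to some $t$. Along it, $\varphi_n\to H_t$ in $C^r$. By (P2) and (2.1), $W_T(\varphi_n)$ converges to $N(0,Q(H_t))$, together with its variance. This proves the variance formula and the convergence in law. The convergence of distribution functions is uniform because $\Phi$ is continuous. ∎

## 6 Conclusion

For smoothly weighted sums of the stationary fields considered here, a zero of finite order in the spectral density changes the normalization and the limiting variance, while the limit remains normal. Under quasi-association this requires only finite variance and the decay condition (C1), whose exponent is sharp. Under strong mixing it requires a moment of order $p>2$ and the rate in (C3). In particular, smooth wavelet estimators remain asymptotically normal for such errors when the long-run variance is zero. The rate of convergence for general $r$ is not settled here.

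## References

[1] Antoniadis, A., Grégoire, G. and McKeague, I. W. (1994). Wavelet methods for curve estimation. *J. Amer. Statist. Assoc.* 89, 1340–1353.

[2] Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.* 10, 1047–1050.

[3] Bulinski, A. and Shashkin, A. (2007). *Limit Theorems for Associated Random Fields and Related Systems.* World Scientific.

[4] Bulinski, A. and Suquet, C. (2001). Normal approximation for quasi-associated random fields. *Statist. Probab. Lett.* 54, 215–226.

[5] Coppini, F. and Ruszel, W. M. (2026). Gaussian fluctuations of differential observables of stationary lattice fields. arXiv:2610.04452.

[6] Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 691–696.

[7] El Alem, M. K., Guessoum, Z., Tatachak, A. and Sadki, O. (2025). On the convergence rate in the central limit theorem for linearly extended negative quadrant dependent random variables and its applications. arXiv:2509.15353.

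[8] Flimmel, D. and Lotz, L. (2026). Decorated lattices: hyperuniformity and limit theorems. arXiv:2611.20213.

[9] Haimi, A. and Romero, J. L. (2022). Normality of smooth statistics for planar determinantal point processes. arXiv:2210.10588.

[10] Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* 52, 159–186.

[11] Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* 16, 305–312.

[12] Janson, S. (2015). On degenerate sums of $m$-dependent variables. *J. Appl. Probab.* 52, 1146–1155.

[13] Krishnapur, M. and Yogeshwaran, D. (2024). Stationary random measures: covariance asymptotics, variance bounds and central limit theorems. arXiv:2411.08848.

[14] Lachièze-Rey, R. (2025). Hyperuniform random measures, transport and rigidity. arXiv:2510.18392.

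[15] Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44, 612–618.

[16] Martin, Ph. A. and Yalcin, T. (1980). The charge fluctuations in classical Coulomb systems. *J. Stat. Phys.* 22, 435–463.

[17] Mastrilli, G. (2025). Asymptotic fluctuations of smooth linear statistics of independently perturbed lattices. arXiv:2503.02627.

[18] Nazarov, F. and Sodin, M. (2012). Correlation functions for random complex zeroes: strong clustering and local universality. *Comm. Math. Phys.* 310, 75–98.

[19] Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

[20] Rider, B. and Virág, B. (2007). Complex determinantal processes and $H^1$ noise. *Electron. J. Probab.* 12, 1238–1257.

[21] Sodin, M. and Tsirelson, B. (2004). Random complex zeroes, I. Asymptotic normality. *Israel J. Math.* 144, 125–149.
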